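\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\dR}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\SR}{\operatorname{SR}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{On the Existence of the Asymptotic Error Constant\\ of Multivariable Newton Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
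\maketitle

\begin{abstract}\noindent
Quadratically convergent methods are often compared through the limit of $\|x^{k+1}-x^*\|/\|x^k-x^*\|^2$. We ask when this limit exists for the classical and generalized Newton methods in $n\ge2$ variables. For almost all second derivatives at the solution, it exists for a set of initial guesses of positive measure exactly when the quadratic part of the iteration has an attracting eigenvector. For Gaussian second derivatives we find the probability of this event on the exponential scale, uniformly in the dimension. For the classical method it tends to zero if and only if the stable rank of the inverse Jacobian tends to infinity. It equals $(2/e)^{n/2+o(n)}$ for an orthogonal Jacobian, and it stays away from zero for a Gaussian one. A coordinatewise generalizing function does not change the orthogonal rate until its curvature reaches the order $\sqrt n$. We also reexamine two test problems of Burachik, Caldwell and Kaya.
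\end{abstract}

\section{Introduction}

Newton's method and many of its variants converge quadratically to a nonsingular solution $x^*$ of
\[
f(x)={\bf 0},\qquad x\in\dR^n .
\]
Since they share the same order, it is common to rank them by the \emph{asymptotic error constant}
\begin{equation}\label{eq:lambda}
\lambda:=\lim_{k\to\infty}\lambda_k,\qquad \lambda_k:=\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|^2}.
\end{equation}

For $n=1$ this limit exists for smooth methods. Burachik, Kaya and Sabach \cite{BKS} computed it for a generalized Newton method, in which the variable is first transformed by a function $s$. Burachik, Caldwell and Kaya \cite{BCK} extended the method to $n$ variables. Their iteration is $x^{k+1}=g(x^k)$, with
\begin{equation}\label{eq:g}
g(x):=s^{-1}\big(s(x)-J_s(x)[J_f(x)]^{-1}f(x)\big),
\end{equation}
and $s(x)=x$ gives the classical method. They bound $\lambda$ in terms of the Hessians of $g$, estimate it numerically, and compare choices of $s$ through the ratio of the estimates. The existence of $\lambda$ is presupposed. In one test problem, however, they see $\lambda_k$ moving between $0.4$ and $1.4$, and they report the average \cite[Section 5.2]{BCK}. This leads to our question: \emph{when does $\lambda$ exist, how often does this happen, and what influence does $s$ have?}

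In the present paper we first show that, generically, $\lambda$ exists for a set of initial guesses of positive measure if and only if the quadratic part of $g$ has an attracting eigenvector (Theorem \ref{thm:criterion}). We then fix $J:=J_f(x^*)$ and draw the Hessians of $f$ at random. Our main result (Theorem \ref{thm:main}) gives the probability $\cP$ of this event for the classical method:
\[
\log\cP=-\max_{0\le t<1}\Big\{t\,r+\frac12\sum_{i=1}^n\log(1-t\sigma_i)\Big\}+o(r),\qquad r:=\frac{\|J^{-1}\|_F^2}{\|J^{-1}\|^2}.
\]
Here the $\sigma_i$ are the squared singular values of $J^{-1}/\|J^{-1}\|$, and the error term is uniform in $n$ and $J$. The maximum lies between $0.153\,r$ and $r/2$, and $\cP$ stays away from zero when $r$ is bounded. So the deciding quantity is the stable rank $r$ rather than the dimension. A large, well-conditioned random system almost never has an asymptotic error constant. Theorem \ref{thm:gen} extends the formula to generalized methods of moderate curvature.

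That $\lambda_k$ may oscillate is classical, and Ortega and Rheinboldt \cite[Chapter 9]{OR} define the quotient factor by an upper limit. The role of the leading homogeneous part at a superattracting fixed point is also known, see \cite{HP}. We know of no earlier result that decides when the quotients converge. Attracting eigenvectors of tensors are called robust, and have been studied for structured symmetric tensors \cite{MRU}. Breiding \cite{Breiding} counted all real eigenvectors of an isotropic Gaussian tensor; in the quadratic case their mean number is asymptotic to $2^{n/2}$. Expected numbers of stable equilibria of isotropic Gaussian vector fields were found in \cite{Garcia,BFK}, and typical numbers are investigated in \cite{LLR}. For orthogonal $J$, our first moment is a calculation of the same kind as in \cite{Garcia,BFK}.

Two estimates take us beyond these works. The first bounds the probability that a Gaussian matrix with arbitrary row variances has spectral radius below one, with no dependence on its size (Lemma \ref{lem:key}). The lower-tail bounds of \cite{BZ,Han} concern identically distributed entries and are expressed through the dimension. The second is a dimension-free second moment bound (Lemma \ref{lem:second}), which turns the expected count into a probability.

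The paper is arranged as follows. Section \ref{sec:prel} contains the definitions and assumptions. Section \ref{sec:exist} gives the criterion for existence, and Section \ref{sec:prob} the probability. Section \ref{sec:ex} treats two test problems from \cite{BCK}, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}

We write $\|\cdot\|$ for the Euclidean and the induced norm, $\|\cdot\|_F$ for the Frobenius norm, and $\SR$ for the spectral radius. For $v\ne0$, $P_v$ is the orthogonal projection onto $v^\perp$. Let $\cQ$ be the vector space of homogeneous quadratic maps $\dR^n\to\dR^n$. Each $Q\in\cQ$ has the form $Q(v)=\hat Q(vv^T)$, with $\hat Q$ linear on symmetric matrices.

\begin{definition}\label{def:fixed}
A \emph{fixed point} of $Q\in\cQ$ will always mean a vector $v\neq0$ with $Q(v)=v$. Then $v/\|v\|$ is an eigenvector of $Q$ with eigenvalue $1/\|v\|$. We put
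\[
M_v:=P_vJ_Q(v)\big|_{v^\perp},
\]
and call $v$ \emph{attracting} if $\SR(M_v)<1$.
\end{definition}

The map $M_v$ is the derivative of $u\mapsto Q(u)/\|Q(u)\|$ on the unit sphere at $v/\|v\|$. Since $J_Q(v)v=2v$, we have $|\det(I-J_Q(v))|=|\det(I-M_v)|$. Distinct fixed points are linearly independent, and multiplying $Q$ by a nonzero scalar rescales them without changing the maps $M_v$.

\begin{definition}\label{def:regular}
We call $Q\in\cQ$ \emph{regular} if the following hold.
\begin{itemize}
\item[($R_1$)] $Q(v)\ne0$ for all $v\neq0$, and $\det J_Q$ is not identically zero.
\item[($R_2$)] For every fixed point $v$, the map $M_v$ has no eigenvalue of modulus one.
\item[($R_3$)] If all iterates $v,Q(v),Q(Q(v)),\dots$ have the same nonzero norm, then $Q(v)=\pm v$.
\end{itemize}
\end{definition}

Under ($R_2$), B\'ezout's theorem shows that there are at most $2^n-1$ fixed points. We shall use three standard facts. The first is the Kac--Rice formula, which in this finite-dimensional form follows from the coarea formula; see \cite[Chapter 6]{AW} and \cite[Section 13.2]{BCSS}.

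\begin{fact}\label{fact:KR}
Let $X$ be a nondegenerate finite-dimensional Gaussian vector and $O\subset\dR^d$ an open set. Let $\Phi(X,v)\in\dR^d$ be smooth, with $\Phi(\cdot,v)$ affine and onto for each $v\in O$. If $\pi_v$ is the density of $\Phi(X,v)$, then for every Borel function $h\ge0$,
\[
\E\sum_{v:\,\Phi(X,v)=0}h(X,v)=\int_O\pi_v(0)\,\E\big[\,|\det\partial_v\Phi|\,h(X,v)\ \big|\ \Phi(X,v)=0\big]\,dv .
\]
\end{fact}

\begin{fact}[{\cite[Corollary 3.2.19]{Muirhead}}]\label{fact:Wishart}
If $X\in\dR^{j\times m}$ is standard Gaussian and $j\ge m$, the eigenvalues of $X^TX$ have, up to a factor depending only on $m$, the density
\[
\prod_{a=1}^{m}\frac{y_a^{(j-m-1)/2}\,e^{-y_a/2}}{2^{j/2}\,\Gamma\big(\frac{j-a+1}2\big)}\ \prod_{a<b}|y_a-y_b| .
\]
\end{fact}

\begin{fact}[\cite{Prekopa}]\label{fact:Prekopa}
If $w$ is a Gaussian vector and $\Lambda$ is convex, then $\ell\mapsto\Prob(\Lambda(w)\le\ell)$ is log-concave.
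\end{fact}

\subsection{Main Assumptions}

The first two assumptions hold throughout. The third is used only in Section \ref{sec:prob}.
\begin{itemize}
\item[($H_0$)] We have $n\ge2$ and $f(x^*)={\bf0}$, and $f$ and $s$ are real analytic near $x^*$.
\item[($H_1$)] The matrices $J:=J_f(x^*)$ and $J_s(x^*)$ are nonsingular.
\item[($H_2$)] $J$ and $s$ are fixed, and $\nabla^2f_i(x^*)=G_i+G_i^T$, where all entries of $G_1,\dots,G_n$ are independent standard Gaussians. The higher derivatives of $f$ are arbitrary.
\end{itemize}

Put $T_f(h):=(h^T\nabla^2f_i(x^*)h)_{i=1}^n$, and define $T_s$ likewise. At $x=x^*+h$ we have $[J_f(x)]^{-1}f(x)=h-\frac12J^{-1}T_f(h)+O(\|h\|^3)$. Substituting this into \eqref{eq:g} gives
\begin{equation}\label{eq:Q}
g(x^*+h)=x^*+Q(h)+O(\|h\|^3),\qquad Q:=\tfrac12J^{-1}T_f-\tfrac12[J_s(x^*)]^{-1}T_s .
\end{equation}
We call $Q$ the \emph{quadratic part} of the method. We write $\delta^k:=x^k-x^*$ and $u^k:=\delta^k/\|\delta^k\|$, so that
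\begin{equation}\label{eq:dir}
\lambda_k\,u^{k+1}=Q(u^k)+O(\|\delta^k\|).
\end{equation}
If $Q$ vanishes only at $0$, we fix a ball $U$ about $x^*$ on which $g$ is analytic and $\|h\|^2/C\le\|g(x^*+h)-x^*\|\le\|h\|/2$ for some constant $C$. Every sequence started in $U\setminus\{x^*\}$ converges to $x^*$ without reaching it.

\section{Existence of the Asymptotic Error Constant}\label{sec:exist}

We first check that regularity is the rule.

\begin{lemma}\label{lem:generic}
The maps that are not regular lie in a proper algebraic subset of $\cQ$.
\end{lemma}

\begin{proof}
We show that each condition fails on a semialgebraic set of dimension less than $q:=\dim\cQ$. The pairs $(u,Q)$ with $\|u\|=1$ and $Q(u)=0$ form a set of dimension $q-1$, and $\det J_Q\equiv0$ is a nontrivial algebraic condition. This settles ($R_1$). For given $v\ne0$, the equation $Q(v)=v$ imposes $n$ independent conditions and leaves $M_v$ arbitrary. So the pairs $(v,Q)$ violating ($R_2$) form a set of dimension at most $q-1$.

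For ($R_3$), let the iterates $v_0,v_1,\dots$ have equal nonzero norms. Let $m\le n(n+1)/2$ be the first index for which $v_0v_0^T,\dots,v_mv_m^T$ are linearly dependent. If $m=1$, then $v_1=\pm v_0$. Let $m\ge2$. The $mn$ linear conditions $Q(v_j)=v_{j+1}$, $j<m$, are independent. It is therefore enough to show that the possible tuples $(v_0,\dots,v_m)$ form a set of dimension less than $mn$.

Let $\ell$ be the dimension of the span of $v_0,\dots,v_{m-1}$. This span contains $v_m$, because $v_mv_m^T=\sum_{j<m}a_jv_jv_j^T$. If $\ell=m$, a comparison of ranks shows that exactly one $a_j$ is nonzero. Then $v_m=\pm v_j$, and the dimension is at most $mn-(m-1)$. If $\ell<m$, we choose the span, the common norm and the $m+1$ directions. This gives dimension at most
\[
\ell(n-\ell)+1+(m+1)(\ell-1)=mn-(m-\ell)(n-\ell+1)<mn. \qedhere
\]
\end{proof}

In particular, for any fixed $J$ and $s$, the quadratic part is regular for almost all Hessians of $f$.

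\begin{theorem}\label{thm:criterion}
Assume that ($H_0$)--($H_1$) hold and that the quadratic part $Q$ is regular.
\begin{itemize}
\item[(a)] For $x^0\in U\setminus\{x^*\}$, the limit \eqref{eq:lambda} exists if and only if $u^k\to v/\|v\|$ for a fixed point $v$ of $Q$. In this case $\lambda=1/\|v\|$.
\item[(b)] The initial guesses in $U$ for which $u^k\to v/\|v\|$ contain a nonempty open set if $v$ is attracting, and form a null set otherwise.
\end{itemize}
Hence $\lambda$ exists for a subset of $U$ of positive measure if and only if $Q$ has an attracting fixed point.
\end{theorem}

\begin{proof}
(a) If $u^k\to v/\|v\|$, then \eqref{eq:dir} gives $\lambda_k\to\|Q(v)\|/\|v\|^2=1/\|v\|$. Conversely, let $\lambda_k\to\lambda$. Then $\lambda>0$, and $z^k:=u^k/\lambda$ satisfies $z^{k+1}=Q(z^k)+o(1)$. The set $\omega$ of cluster points of $(z^k)$ therefore lies on a sphere about $0$ and satisfies $Q(\omega)=\omega$. By ($R_3$), $Q(z)=\pm z$ on $\omega$. Since $Q$ is even, $\omega=Q(\omega)$ consists of fixed points. Thus $\omega$ is finite and $z^{k+1}-z^k\to0$, so $(z^k)$ converges.

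(b) The function $\Theta(t,u):=t^{-2}(g(x^*+tu)-x^*)$ is analytic across $t=0$, where it equals $Q(u)\neq0$. In polar coordinates $g$ becomes the smooth map $(t,u)\mapsto(t^2\|\Theta\|,\Theta/\|\Theta\|)$. This map fixes $(0,v/\|v\|)$, and its eigenvalues there are $0$ and those of $M_v$. If $v$ is attracting, a whole neighbourhood converges to this point.

Otherwise ($R_2$) gives a hyperbolic splitting $E^s\oplus E^u$ with $E^u\ne\{0\}$. Use adapted norms in a small ball of a chart. If the difference of two points has its $E^u$-component at least as large as its $E^s$-component, the same is true of their images, and the $E^u$-component grows by a fixed factor. So the set of points whose orbits stay in the ball meets each translate of $E^u$ at most once, and is null. Every orbit with $u^k\to v/\|v\|$ eventually enters this set. Finally, $\det J_g(x^*+tu)=t^n(\det J_Q(u)+O(t))$ is analytic and not identically zero. Hence $g$ is a local diffeomorphism almost everywhere in $U$, and preimages of null sets are null.
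\end{proof}

Next we show that a coordinatewise $s$ can always force the limit to exist, at the price of making it large.

\begin{proposition}\label{prop:force}
Let $f$ satisfy ($H_0$)--($H_1$), and let $s_i(x)=e^{cx_i}$. If $c$ is large enough, then $\lambda$ exists for every $x^0\in U\setminus\{x^*\}$, and $\lambda\ge c/(3\sqrt n)$.
\end{proposition}

\begin{proof}
Put $y^k:=-\frac c2\delta^k$. By \eqref{eq:Q}, $y^{k+1}=\tilde Q(y^k)+O(\|y^k\|^3)$, where
\begin{equation}\label{eq:tildeQ}
\tilde Q(z):=(z_i^2)_{i=1}^n+R(z),\qquad R:=-c^{-1}J^{-1}T_f .
\end{equation}
Write $|\cdot|$ for the maximum norm. Take $c$ so large that $|R(z)|\le0.01|z|^2$ and that $R$ is $0.01$-Lipschitz on $\{|z|\le2\}$. Then $\tilde Q$ vanishes only at $0$, and $\beta_k:=|y^{k+1}|/|y^k|^2\in[0.98,1.02]$ for large $k$. We use the usual Green function normalization (cf.\ \cite{HP}),
\[
t_k:=|y^k|\prod_{j\ge0}\beta_{k+j}^{2^{-j-1}},\qquad z^k:=y^k/t_k .
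\]
Then $t_{k+1}=t_k^2$ and $z^{k+1}=\tilde Q(z^k)+o(1)$. For large $k$ we have $0.98\le|z^k|\le1.03$ and $|z_i^{k+1}-(z_i^k)^2|\le0.02$. So each coordinate eventually either stays in $[-0.1,0.1]$ or stays above $0.9$.

Let $d:=\limsup_{k,l\to\infty}|z^k-z^l|$, and subtract the recursions at $k$ and $l$. For a coordinate of the first kind, $\limsup|z_i^k-z_i^l|\le0.21\,d$. For one of the second kind, $1.8\limsup|z_i^k-z_i^l|\le1.01\,d$. Hence $d=0$ and $z^k\to z\ne0$. Therefore $\lambda_k\to c/(2\|z\|)\ge c/(3\sqrt n)$.
\end{proof}

\section{The Probability that \boldmath{$\lambda$} Exists}\label{sec:prob}

We now assume ($H_2$) as well. Let $\cP$ be the probability that $\lambda$ exists for a set of initial guesses in $U$ of positive measure. By Lemma \ref{lem:generic} and Theorem \ref{thm:criterion}, $\cP$ is the probability that $Q$ has an attracting fixed point. Let $1=\sigma_1\ge\dots\ge\sigma_n$ be the eigenvalues of $\Sigma:=J^{-1}J^{-T}/\|J^{-1}\|^2$, and put
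\begin{equation}\label{eq:rate}
r:=\sum_{i=1}^n\sigma_i,\qquad \cI:=\max_{0\le t<1}\Big\{t\,r+\frac12\sum_{i=1}^n\log(1-t\sigma_i)\Big\}.
\end{equation}
Since $\sigma\log(1-t)\le\log(1-t\sigma)\le-t\sigma$ for $\sigma\in[0,1]$, we have
\begin{equation}\label{eq:Ibounds}
\tfrac12(1-\log2)\,r\le\cI\le\tfrac12r .
\end{equation}
In this section, the constants $C$, $C_\ve$ and $C_m$ depend only on their subscripts, and may change from line to line.

\subsection{A Gaussian matrix with unequal row variances}

Let $D=\diag(d_1,\dots,d_\nu)$ with $d_1\ge\dots\ge d_\nu>0$. Let $M:=D^{1/2}G$, where $G$ is a $\nu\times\nu$ standard Gaussian matrix. Put
\[
\tau:=\tr D,\qquad\varrho:=\tau/d_1,\qquad p(z):=\det(I-zM)=\sum_kp_kz^k .
\]
We call $M$ \emph{stable} if $\SR(M)<1$, that is, if $p$ has no zero in the closed unit disc. In that case $p(1)>0$. The quantity we need is
\[
\Psi(D):=\E\big[p(1)\,{\bf1}_{\{M\text{ stable}\}}\big].
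\]
Distinct principal minors of $M$ are orthogonal in $L^2$. Hence $\E p(1)=1$ and $\E p_k^2=k!\,e_k(D)\le\tau^k$, where $e_k$ is the elementary symmetric function. Moreover,
\begin{equation}\label{eq:Z}
Z:=\E\,p(1)^2=\E\sum_kp_k^2=\int_0^\infty e^{-y}\prod_i(1+d_iy)\,dy .
\end{equation}
In particular $\Psi\le\sqrt Z$, and $Z\le1/(1-\tau)$ if $\tau<1$.

The second part of the next lemma adapts the argument of Bordenave, Chafa\"{\i} and Garc\'{\i}a-Zelada \cite{BCG}.

\begin{lemma}\label{lem:sub}
We have $\Psi\ge1/4$ if $\tau\le1/25$. For each $\tau_0<1$, the same holds if $\tau\le\tau_0$ and $d_1$ is smaller than a positive constant depending only on $\tau_0$.
\end{lemma}

\begin{proof}
If $\tau\le1/25$, then $\E\sum_{k\ge1}|p_k|\le1/4$. So with probability at least $1/2$ this sum is at most $1/2$. Then $M$ is stable and $p(1)\ge1/2$.

Now take any sequence of matrices $D$ with $\tau\le\tau_0$ and $d_1\to0$. Expand $\E(\tr M^k)^2$ by Wick's formula, over pairings of $2k$ factors arranged in two cycles. A pairing splits the summation indices into classes, and a class of $2\ell$ indices contributes $\tr D^\ell\le\tau d_1^{\ell-1}$. All classes have size two only if the pairing commutes with the cyclic shift, and at most $k+1$ pairings do so. Hence $\limsup\E(\tr M^k)^2\le(k+1)\tau_0^k$.

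Since $\E|p_k|\le\tau_0^{k/2}$, the polynomials $p$ are tight as holomorphic functions on $|z|<\tau_0^{-1/2}$. The $k$th Taylor coefficient of $\log p$ at $0$ is $-\tr M^k/k$. By Fatou's lemma, for every limit in law $p_\infty$, the $k$th coefficient of $\log p_\infty$ has second moment at most $2\tau_0^k$. So this series converges almost surely in the whole disc, and $p_\infty$ has no zeros there. Therefore $\Prob(M\text{ stable})\to1$, and $\Psi\ge1-(Z\,\Prob(M\text{ not stable}))^{1/2}\to1$.
\end{proof}

For $\tau>1$ the determinant $p(1)$ can be huge, and its size is not controlled by $\varrho$. We show that stability is then rare enough to compensate. The proof uses the familiar Hessenberg form of a Gaussian matrix.

\begin{lemma}\label{lem:key}
Put $F(y):=\prod_{i\ge2}(1+d_iy)$, $\phi(y):=e^{-y}F(y)$ and $W:=\max_{y>0}y\phi(y)$.
\begin{itemize}
\item[(a)] If $\varrho\ge2$, then $Z\le CW^3$.
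\item[(b)] For every $K\ge1$ there is $\varrho_K$ such that $\Prob(M\text{ stable})\le W^{-K}$ and $\Psi\le W^{-K}$ whenever $\tau\ge1/2$, $\varrho\ge\varrho_K$ and $W\ge\varrho^8$.
\end{itemize}
\end{lemma}

\begin{proof}
Let the maximum be attained at $y_*$, and put $\phi_*:=\phi(y_*)$. The function $\phi'/\phi$ is decreasing, is at least $-1$, and equals $-1/y_*$ at $y_*$. Hence
\[
y_*\ge1,\qquad\phi_*\ge e^{-1},\qquad y_*\le eW,\qquad\phi(y)\le\phi_*e^{-(y-y_*)/y_*}\quad(y\ge y_*).
\]
For $\varrho\ge2$ we also have $1+d_1\le F(1)\le eW$. Splitting $Z=\int_0^\infty(1+d_1y)\phi(y)\,dy$ at $1$ and $y_*$ gives $Z\le eW(eW+Wy_*+2Wy_*)\le CW^3$. This proves (a).

For (b), fix a positive integer $m$ and put
\[
k:=y_*-1=\sum_{i\ge2}\frac{d_iy_*}{1+d_iy_*}<\nu-1 .
\]
If $d_1y_*\ge1$, then $k\ge(\varrho-1)/2$. Otherwise $\log F(y_*)\le2k$, so $W\le(k+1)e^k$. In either case $k$ is as large as we wish once $\varrho$ is large. Let $\mathcal J$ be the set of integers in $[0.6k,0.9k]$. We may assume that $L:=|\mathcal J|\ge\max\{m,y_*/4\}$.

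\smallskip\noindent\emph{Step 1: a small ball estimate.}
Let $q_1$ be the first coordinate vector, and obtain $q_{j+1}$ by orthonormalizing $Mq_j$ against $q_1,\dots,q_j$. The vectors $Mq_j$ are independent with law $N(0,D)$. Write $Mq_j=(\zeta_j,Y_j)\in\dR\times\dR^{\nu-1}$. The matrix $H:=(q_i^TMq_j)$ is upper Hessenberg. Its first row consists of the independent $N(0,d_1)$ variables $\zeta_j$, and its other rows depend only on $Y:=(Y_j)$. The product of its first $j$ subdiagonal entries is $\sqrt{V_j}$, where $V_j$ is the Gram determinant of $Y_1,\dots,Y_j$ and $V_0:=1$. Expansion along the first row gives
\[
p(z)=p^{(1)}(z)-\sum_{j=0}^{\nu-1}\zeta_{j+1}\sqrt{V_j}\,z^{j+1}p^{(j+1)}(z),
\]
where the polynomials $p^{(j)}$ depend only on $Y$ and equal $1$ at $0$.

Fix $T\ge1$, and let $b_j$ be the Taylor coefficients of $p^{1/T}$ at $0$. Then $b_{j+1}$ equals $-T^{-1}\sqrt{V_j}\,\zeta_{j+1}$ plus a function of $\zeta_1,\dots,\zeta_j$ and $Y$. Given $Y$, the vector $(b_{j+1})_{j\in\mathcal J}$ thus has density at most $\prod_{j\in\mathcal J}T(2\pi d_1V_j)^{-1/2}$.

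Let $\mathcal A$ be the event that $M$ is stable and $\sum_jp_j^2\le e^T$. On $\mathcal A$ the function $p^{1/T}$ is holomorphic on the closed unit disc, so the Parseval identity and Jensen's inequality give $\sum_jb_j^2\le e$. The ball of radius $\sqrt e$ in $\dR^L$ has volume at most $(2\pi e^2/L)^{L/2}$. Hence
\[
\Prob(\mathcal A\mid Y)\le\prod_{j\in\mathcal J}\frac{eT}{\sqrt{Ld_1V_j}} .
\]
A probability is at most its own $(m/L)$th power, so H\"older's inequality yields
\begin{equation}\label{eq:smallball}
\Prob(\mathcal A)\le\Big(\frac{e^2T^2}{Ld_1}\Big)^{m/2}\max_{j\in\mathcal J}\E\,V_j^{-m/2}.
\end{equation}

\noindent\emph{Step 2: negative moments.} We claim that
\begin{equation}\label{eq:negmom}
\E\,V_j^{-m/2}\le C_m\,\phi_*^{-m/4}\qquad(j\in\mathcal J).
\end{equation}
Write $V_j^{-m/2}$ as a Gaussian integral and take the expectation inside. With $y_1,\dots,y_m$ the eigenvalues of $X^TX$, this gives
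\begin{align*}
\E\,V_j^{-m/2}&=(2\pi)^{-jm/2}\int_{\dR^{j\times m}}\E\,e^{-\|[Y_1\cdots Y_j]X\|_F^2/2}\,dX\\
&=(2\pi)^{-jm/2}\int_{\dR^{j\times m}}\prod_{a=1}^mF(y_a)^{-1/2}\,dX .
\end{align*}
The function $\log F$ is convex in $\log y$, with slope $k$ at $y_*$. Hence $F(y)\ge F(y_*)(y/y_*)^k\ge\phi_*(ey/k)^k$. For real $i\in[k/2,k]$, Bernoulli's inequality then gives
\[
F(y)\ge F(ky/i)^{i/k}\ge\phi_*^{i/k}(ey/i)^i\ge e^{-1/2}\phi_*^{1/2}(ey/i)^i .
\]
Take $i=j\pm\sqrt j$ and use $i-j-i\log(i/j)\ge-(i-j)^2/j=-1$. We obtain
\[
F(je^t)\ge e^{-3/2}\phi_*^{1/2}\exp\big(j+jt+\sqrt j\,|t|\big)\qquad(t\in\dR).
\]
Now apply Fact \ref{fact:Wishart} and substitute $y_a=je^{t_a}$:
\[
\E\,V_j^{-m/2}\le C_m\phi_*^{-m/4}\prod_{a=1}^m\frac{(j/2e)^{j/2}}{\Gamma\big(\frac{j-a+1}2\big)}\int_{\dR^m}e^{-\frac{\sqrt j}2\sum_a|t_a|}\prod_{a<b}\sinh\frac{|t_a-t_b|}2\,dt .
\]
By Stirling's formula, the product of Gamma quotients is at most $C_mj^{m(m+1)/4}$. For $j\ge4m^2$, the bound $\sinh x\le xe^x$ and a rescaling show that the integral is at most $C_mj^{-m(m+1)/4}$. This proves \eqref{eq:negmom}.

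\smallskip\noindent\emph{Step 3.} Take $T:=(m+3)\log W$. By (a) and Markov's inequality, $\Prob(\sum_jp_j^2>e^T)\le CW^{-m}$. We have $1/d_1\le2\varrho\le2W^{1/8}$ and $L\ge y_*/4$. So \eqref{eq:smallball} and \eqref{eq:negmom} give $\Prob(\mathcal A)\le C_mT^mW^{m/16-m/4}$. For large $\varrho$ it follows that $\Prob(M\text{ stable})\le W^{-m/8}$. By the Cauchy--Schwarz inequality, $\Psi\le CW^{3/2-m/16}$. Choosing $m\ge16(K+2)$ finishes the proof.
\end{proof}

\begin{proposition}\label{prop:Psi}
If $\varrho$ exceeds an absolute constant, then $\Psi\le C\varrho^{12}$. If $\tau\ge1+\ve$ with $0<\ve\le1$, and $\varrho\ge C_\ve$, then $\Psi\le e^{-\varrho}$.
\end{proposition}

\begin{proof}
If $\tau\le1/2$, then $\Psi\le\sqrt2$. Otherwise use Lemma \ref{lem:key}(a) when $W<\varrho^8$, and Lemma \ref{lem:key}(b) when $W\ge\varrho^8$. For the second claim put $\eta:=\ve/8$. For $y\le\eta\varrho$ and large $\varrho$,
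\[
\frac{\phi'(y)}{\phi(y)}\ge\frac{\tau(1-1/\varrho)}{1+\eta\tau}-1\ge\eta .
\]
Hence $W\ge e^{\eta^2\varrho}\ge\varrho^8$ for large $\varrho$, and Lemma \ref{lem:key}(b) applies with $K=\eta^{-2}$.
\end{proof}

\subsection{The number of attracting fixed points}

In this subsection $s(x)=x$, and we divide $Q$ by $\|J^{-1}\|$. Then $\hat Q$ maps any Frobenius-orthonormal family of symmetric matrices to independent $N(0,\Sigma)$ vectors. Let $\gamma$ be the density of $N(0,\Sigma)$. To each $v\ne0$ we attach
\[
u:=v/\|v\|,\qquad w:=v/\|v\|^2,
\]
so that $Q(v)=v$ is equivalent to $Q(u)=w$. For a Borel set $\Omega$, let $N_\Omega$ be the number of attracting fixed points with $w\in\Omega$.

Let $D_w$ be the diagonal form of $2\|w\|^{-2}P_w\Sigma P_w$ on $w^\perp$. Its parameters satisfy
\begin{equation}\label{eq:Dw}
\frac{2(r-1)}{\|w\|^2}\le\tau\le\frac{2r}{\|w\|^2},\qquad d_1\le\frac2{\|w\|^2},\qquad\varrho\ge r-1 .
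\end{equation}

\begin{lemma}\label{lem:first}
We have $\E N_\Omega=\int_\Omega\Psi(D_w)\gamma(w)\,dw$.
\end{lemma}

\begin{proof}
Apply Fact \ref{fact:KR} to $Q(v)-v$. Its density at $0$ is $\|v\|^{-2n}\gamma(w)$, and $\|v\|^{-2n}dv=dw$. For $h\perp u$ we have $M_vh=\|w\|^{-1}P_w\hat Q(uh^T+hu^T)$. As $h$ runs through an orthonormal basis of $u^\perp$, the matrices $uh^T+hu^T$ have norm $\sqrt2$ and are orthogonal to each other and to $uu^T$. So $M_v$ is independent of $Q(v)$, and in a suitable basis it has the law of $D_w^{1/2}G$.
\end{proof}

For $a>0$ put $\Omega_a:=\{w:\ ar\le\|w\|^2\le2ar\}$. We write $\gamma(\Omega)$ for $\int_\Omega\gamma$.

\begin{lemma}\label{lem:second}
If $0<\ve\le1$, $a\ge2(1+\ve)$ and $N:=N_{\Omega_a}$, then $\E N^2\le C_\ve\,\gamma(\Omega_a)$.
\end{lemma}

\begin{proof}
On $\Omega_a$ we have $\tau\le1/(1+\ve)$, so $Z\le2/\ve$. Hence $\E N\le C_\ve\gamma(\Omega_a)$, and it remains to count pairs of distinct fixed points $v,v'$. Let $\theta\in(0,\pi)$ be the angle between them, and put $c:=\cos\theta$ and $b:=\sin\theta$. Then
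\[
Q(u')=c^2Q(u)+\sqrt{1-c^4}\,\tilde w,
\]
where $\tilde w$ has law $N(0,\Sigma)$ and is independent of $Q(u)$. By Fact \ref{fact:KR} and symmetry,
\begin{equation}\label{eq:pairs}
\E N(N-1)\le2\int_{\Omega_a}\gamma(w)\int_{\|w\|\le\|w'\|\le\sqrt2\|w\|,\ w'\in\Omega_a}\kappa\,\mathcal D\ dw'\,dw .
\end{equation}
Here $\kappa:=(1-c^4)^{-n/2}\gamma(\tilde w)$ with $\tilde w=(w'-c^2w)/\sqrt{1-c^4}$, and $\mathcal D$ is the expectation of $|\det(I-M_v)\det(I-M_{v'})|$ given $Q(u)=w$ and $Q(u')=w'$. We fix $w$ and bound the inner integral by $C_\ve$.

\smallskip\noindent\emph{Step 1: the determinants.}
Write $u'=cu+b\xi$ with $\xi\perp u$, and put $S:=(u\xi^T+\xi u^T)/\sqrt2$. Then
\[
\tilde w=\hat Q\Big(\frac{\sqrt2\,c\,S+b\,\xi\xi^T}{\sqrt{1+c^2}}\Big),\qquad P_w\tilde w=\frac{\|w'\|\,\xi}{\sqrt{1+c^2}} .
\]
So the conditioning affects only the column $M_v\xi=\sqrt2\,\|w\|^{-1}P_w\hat Q(S)$. That column becomes $\mu\xi$ plus $b/\sqrt{1+c^2}$ times an unconditioned column, where
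\[
\mu:=\frac{2c}{1+c^2}\frac{\|w'\|}{\|w\|}.\qquad\text{For $v'$ the corresponding number is}\quad\mu':=\frac{2c}{1+c^2}\frac{\|w\|}{\|w'\|}.
\]
The determinant is affine in this column, so its conditional second moment is at most $((1-\mu)^2+b^2)Z$. The same holds for $v'$ with $\mu'$. In our range, $|\mu|\le\sqrt2$ and $1-\mu'\ge\min\{1,(1-c)^2/2\}$. For any $\theta_0=\theta_0(\ve)>0$, the Cauchy--Schwarz inequality therefore gives
\[
\mathcal D\le C_\ve(1-\mu')+C_\ve\,b\,{\bf1}_{\{\theta<\theta_0\}} .
\]

\noindent\emph{Step 2: the first term.}
The gradient of $c$ with respect to $w'$ is $(u-cu')/\|w'\|$. It follows that the map $w'\mapsto\tilde w$ has Jacobian determinant $(1-c^4)^{-n/2}(1-\mu')$. Given $\tilde w$, a preimage $w'$ is determined by its angle $\theta$, which must satisfy
\begin{equation}\label{eq:level}
\Lambda_\theta(\tilde w):=c\,\|P_w\tilde w\|-b\,u^T\tilde w=\frac{c^2\|w\|}{\sqrt{1+c^2}}=:\ell_\theta .
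\end{equation}
Squaring gives $\Lambda_\theta(\tilde w)^2(2c^2+b^2)-c^4\|w\|^2=0$. The left side is a quartic form in $(c,b)$, and it is nonzero because $2c^2+b^2$ does not divide $c^4$. So the map is at most four-to-one, and the area formula gives $\int\kappa\,|1-\mu'|\,dw'\le4$.

\smallskip\noindent\emph{Step 3: the second term.}
Use the coordinates $\theta$ and $z:=P_w\tilde w$. Then $dw'=\|w'\|\,b^{-1}(1-c^4)^{(n-1)/2}\,d\theta\,dz$, and $u^T\tilde w$ is given by \eqref{eq:level}. Under $N(0,\Sigma)$, the variable $\Lambda_\theta$ has the continuous density
\[
\pi_\theta(\ell)=\frac1b\int_{u^\perp}\gamma\Big(\frac{c\|z\|-\ell}b\,u+z\Big)\,dz .
\]
Since $b\le\sqrt{1-c^4}$, we get
\[
\int_{\theta<\theta_0,\ \|w'\|\le\sqrt2\|w\|}\kappa\,b\,dw'\le\sqrt2\,\|w\|\int_0^{\theta_0}\pi_\theta(\ell_\theta)\,d\theta .
\]
Choose $\theta_0<\pi/2$ so that $\ell_\theta\ge\|w\|/\sqrt{2+\ve/2}$ for $\theta<\theta_0$, and put $\ell_*:=\|w\|/\sqrt{2+\ve}$. The function $\Lambda_\theta$ is convex and is bounded above by the norm. By Fact \ref{fact:Prekopa}, its distribution function $\Pi$ is log-concave. By Markov's inequality, $\Pi(\ell_*)\ge1-r/\ell_*^2\ge\ve/4$. Hence
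\[
\pi_\theta(\ell_\theta)\le(\log\Pi)'(\ell_\theta)\le\frac{\log(4/\ve)}{\ell_\theta-\ell_*}\le\frac{C_\ve}{\|w\|}.
\]
The inner integral in \eqref{eq:pairs} is thus at most $C_\ve$.
\end{proof}

From now on $w$ is an $N(0,\Sigma)$ vector written in an eigenbasis of $\Sigma$, and $\bar w:=(w_2,\dots,w_n)$.

\begin{lemma}\label{lem:tail}
For $x\ge0$ we have $\Prob(\|w\|^2\ge2r-x)\le e^{-\cI+x/2}$. If $0<\ve\le1/4$ and $r\ge C_\ve$, then $\gamma(\Omega_{2+2\ve})\ge e^{-\cI-4\ve r}$.
\end{lemma}

\begin{proof}
The first claim is Chernoff's bound, since $\E e^{t\|w\|^2/2}=\prod_i(1-t\sigma_i)^{-1/2}$. For the second, put $\psi(t):=\sum_i\sigma_i/(1-t\sigma_i)$, and take the largest $t\in[0,1-\ve]$ with $\psi:=\psi(t)\le2r$. Then $(1-t)(2r-\psi)\le\ve r$.

Tilt the law of $\bar w$ by $e^{t\|\bar w\|^2/2}$. Under the tilted law, $\|\bar w\|^2$ has mean within $1/\ve$ of $\psi$ and variance at most $2r/\ve^2$. For large $r$, Chebyshev's inequality gives
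\[
\Prob\big(\big|\|\bar w\|^2-\psi\big|\le\ve r\big)\ge\tfrac12\sqrt\ve\;e^{-t(\psi+\ve r)/2}\prod_{i=1}^n(1-t\sigma_i)^{-1/2}.
\]
Independently, $w_1^2$ lies in $2r-\psi+[3\ve r,4\ve r]$ with probability at least $e^{-(2r-\psi+4\ve r)/2}$. These two events imply $w\in\Omega_{2+2\ve}$. The product of the two bounds is at least $\frac12\sqrt\ve\,e^{-\cI-3\ve r}$.
\end{proof}

\subsection{The main estimate}

\begin{theorem}\label{thm:main}
Assume ($H_0$)--($H_2$), and consider the classical Newton method.
\begin{itemize}
\item[(a)] There is an absolute constant $C$ such that $\cP\ge e^{-Cr}$.
\item[(b)] For every $\ve>0$ there is $r_0$, independent of $n$ and $J$, such that $|\log\cP+\cI|\le\ve r$ whenever $r\ge r_0$.
\end{itemize}
In particular, along any sequence of dimensions and Jacobians, $\cP\to0$ if and only if $r\to\infty$.
\end{theorem}

\begin{proof}
Suppose that $a\ge2(1+\ve)$ and that $\Psi(D_w)\ge1/4$ on $\Omega_a$. With $N:=N_{\Omega_a}$, Lemmas \ref{lem:first} and \ref{lem:second} give
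\begin{equation}\label{eq:PZ}
\cP\ge\frac{(\E N)^2}{\E N^2}\ge\frac{\gamma(\Omega_a)}{C_\ve}.
\end{equation}
By \eqref{eq:Dw} and Lemma \ref{lem:sub}, this applies with $a=50$ and $\ve=1$ for every $r$. Since
\[
\gamma(\Omega_{50})\ge\Prob(\|\bar w\|^2\le2r)\,\Prob(50r\le w_1^2\le98r)\ge e^{-Cr},
\]
part (a) follows. Now fix $\ve\le1/4$ and let $r$ be large. Then \eqref{eq:PZ} also applies with $a=2+2\ve$, and Lemma \ref{lem:tail} gives $\cP\ge e^{-\cI-5\ve r}$.

For the upper bound we use $\cP\le\E N_{\dR^n}=\E\Psi(D_w)$. Let $\mathcal B$ be the event $\|w\|^2\ge2(r-1)/(1+\ve)$. By Lemma \ref{lem:tail}, $\Prob(\mathcal B)\le e^{-\cI+\ve r+1}$. Outside $\mathcal B$ we have $\tau\ge1+\ve$, so $\Psi\le e^{1-r}$ by Proposition \ref{prop:Psi}.

If $\|w\|^2\ge4r$, then $\Psi\le\sqrt2$. Otherwise we use $\|P_w\Sigma P_w\|\ge\|\bar w\|^2/\|w\|^2$, which holds because $\sigma_1=1$. It gives $\varrho\le4r^2/\|\bar w\|^2$. By Proposition \ref{prop:Psi}, $\Psi\le C(1+r^{24}\|\bar w\|^{-24})$ in all cases. For $q:=12/\ve$ and large $r$, the inequality $1+2t\sigma_i\ge(1+2t)^{\sigma_i}$ gives
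\[
\E\|\bar w\|^{-2q}=\frac1{\Gamma(q)}\int_0^\infty t^{q-1}\prod_{i\ge2}(1+2t\sigma_i)^{-1/2}dt\le\frac1{\Gamma(q)}\int_0^\infty\frac{t^{q-1}\,dt}{(1+2t)^{(r-1)/2}}\le C_\ve .
\]
H\"older's inequality and \eqref{eq:Ibounds} now yield, for large $r$,
\begin{equation}\label{eq:upper}
\E N_{\dR^n}\le e^{1-r}+C_\ve r^{24}\,\Prob(\mathcal B)^{1-\ve}\le e^{-\cI+2\ve r}.
\end{equation}
As $\ve$ is arbitrary, (b) follows. The last assertion follows from (a), (b) and \eqref{eq:Ibounds}.
\end{proof}

\begin{remark}
Both constants in \eqref{eq:Ibounds} are sharp. The lower one is attained when $J$ is orthogonal. The upper one is approached when $\sigma_2=\dots=\sigma_n\to0$ and $r\to\infty$.
\end{remark}

We now allow a general $s$. Define symmetric matrices $A_i$ and a number $\Delta$ by
\[
(h^TA_ih)_{i=1}^n=\tfrac12J[J_s(x^*)]^{-1}T_s(h),\qquad\Delta^2:=\max_{\|u\|=1}\sum_{i=1}^n\|A_iu\|^2 .
\]
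If $s$ acts coordinatewise, then $\Delta\le\frac12\|J\|\max_i|s_i''/s_i'|$, with the derivatives taken at $x_i^*$.

\begin{theorem}\label{thm:gen}
Assume ($H_0$)--($H_2$). For every $\ve>0$ there are $r_0$ and $\eta>0$ such that the generalized method satisfies $|\log\cP+\cI|\le\ve r$ whenever $r\ge r_0$ and $\Delta\sqrt n\le\eta r$.
\end{theorem}

\begin{proof}
The tuple $B:=(\frac12(G_i+G_i^T))_i$ is a standard Gaussian vector in the space of $n$-tuples of symmetric matrices. We have $Q(h)=J^{-1}(h^TX_ih)_i$, with $X=B$ for the classical method and $X=B-A$ for the generalized one. Write $\E_0$ and $\E_s$ for the two laws of $X$.

Let $V\subset\dR^n$ be a subspace of dimension one or two, with orthogonal projector $P$. Let $\Pi_V$ be the orthogonal projection $X_i\mapsto PX_i+X_iP-PX_iP$. Then $\|\Pi_VA\|\le2\Delta$, and the likelihood ratio of the two laws of $\Pi_VX$ is
\[
L_V=\exp\big(-\langle X,\Pi_VA\rangle-\tfrac12\|\Pi_VA\|^2\big).
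\]
For $v\in V$, both $Q(v)$ and $J_Q(v)$ depend only on $\Pi_VX$. Consider a sum over fixed points, or over pairs of them, whose terms depend only on these points and on $\Pi_VX$, where $V$ is their span. By Fact \ref{fact:KR}, its $\E_s$-expectation equals the $\E_0$-expectation of the same sum with each term multiplied by $L_V$.

The number $\langle B,\Pi_VA\rangle$ is a signed sum of at most eight values, at unit vectors, of the multilinear forms
\[
\sum_iu_1^TB_iA_iu_2\qquad\text{and}\qquad\sum_i(u_1^TB_iu_2)(u_3^TA_iu_4).
\]
Each value is a centred Gaussian with variance at most $\Delta^2$. The norm of each form is at most twice its maximum over a $1/8$-net of the sphere, and such a net needs at most $17^n$ points. Recall that $r\le n$. So if $\eta$ is small, then under either law, $\sup_V|\log L_V|\le\ve r$ outside an event of probability $e^{-10n}$.

Since $N:=N_\Omega\le2^n$, that event contributes at most $e^{-8n}$ to the first two moments of $N$. Therefore
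\begin{gather*}
\E_sN\le e^{\ve r}\E_0N+e^{-8n},\qquad\E_0N\le e^{\ve r}\E_sN+e^{-8n},\\
\E_sN(N-1)\le e^{\ve r}\E_0N(N-1)+e^{-8n}.
\end{gather*}
With $\Omega=\dR^n$, \eqref{eq:upper} gives $\cP\le e^{-\cI+C\ve r}$. With $\Omega=\Omega_{2+2\ve}$, Lemmas \ref{lem:sub} and \ref{lem:first}--\ref{lem:tail} give $\E_sN\ge e^{-\cI-C\ve r}$ and $\E_sN^2\le e^{-\cI+C\ve r}$. Hence $\cP\ge e^{-\cI-C\ve r}$, and $\ve$ is arbitrary.
\end{proof}

\begin{corollary}\label{cor}
Assume ($H_0$)--($H_2$), and let $n\to\infty$.
\begin{itemize}
\item[(a)] If $J$ is orthogonal and $s$ acts coordinatewise with $\max_i|s_i''/s_i'|=o(\sqrt n)$, then
\[
\cP=(2/e)^{n/2+o(n)}.
\]
\item[(b)] If $J$ is orthogonal and $s_i(x)=e^{cx_i}$ with $c\ge C\sqrt n$, where $C$ is a large absolute constant, then $\cP\to1$.
\item[(c)] If $J$ is a standard Gaussian matrix independent of the Hessians, and $s(x)=x$, then $\liminf\E\cP>0$.
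\end{itemize}
\end{corollary}

\begin{proof}
In (a) we have $r=n$, $\cI=\frac n2(1-\log2)$ and $\Delta=o(\sqrt n)$, so Theorem \ref{thm:gen} applies.

For (b), the same net argument shows that the bilinear map defining $T_f$ has norm $O(\sqrt n)$ with probability tending to one. So in \eqref{eq:tildeQ} the bilinear norm of $R$ is at most an arbitrarily small absolute constant $\eta$. At the first coordinate vector $q_1$, the map $z\mapsto(z_i^2-z_i)_i$ vanishes and has the orthogonal Jacobian $2q_1q_1^T-I$. The contraction principle gives a fixed point $v=q_1+O(\eta)$ of $\tilde Q$, and $\|M_v\|=O(\eta)<1$.

For (c), by Theorem \ref{thm:main}(a) it suffices to show that $r$ is tight. Let $\xi$ be an independent standard Gaussian vector. Then $\|J^{-1}\xi\|$ has the law of $\|\xi\|/|\zeta|$, with $\zeta\sim N(0,1)$ independent of $\xi$. Given $J$, the Paley--Zygmund inequality shows that $\|J^{-1}\xi\|^2\ge\frac12\|J^{-1}\|_F^2$ with probability at least $1/12$. Hence $\|J^{-1}\|_F^2/n$ is tight. By \cite{Edelman}, $n/\|J^{-1}\|^2$ converges in law, so $r$ is tight.
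\end{proof}

\section{Test Problems}\label{sec:ex}

We return to the first two examples of \cite{BCK}. The one in which fluctuations were noticed does have an asymptotic error constant. In the other, the two reported constants are not the typical behaviour.

\subsection{A quartic system}

Let $f(x)=(x_2x_1^3-1,\ x_1x_2^3-1)$ and $x^*=(1,1)$. The values reported in \cite[Section 5.1]{BCK} are $\lambda=1.06$ for the classical method and $\lambda=0.35$ for $s_i(x)=x_i^3$.

\begin{proposition}\label{prop:quartic}
Consider initial guesses $x^0\neq x^*$ near $x^*$.
\begin{itemize}
\item[(a)] On the diagonal, the two constants are $3\sqrt2/4\approx1.06$ and $\sqrt2/4\approx0.35$.
\item[(b)] There are two open discs, touching externally at $x^*$, such that the classical method has $\lambda=0$ for every $x^0$ in them that is not on the diagonal.
\item[(c)] For $s_i(x)=x_i^3$, the limit \eqref{eq:lambda} fails to exist for almost every $x^0$.
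\end{itemize}
\end{proposition}

\begin{proof}
In the coordinates $\alpha:=h_1+h_2$ and $\beta:=h_1-h_2$, formula \eqref{eq:Q} gives the quadratic parts
\[
(\alpha,\beta)\mapsto\big(\tfrac34\alpha^2,\ \tfrac32\alpha\beta\big)\qquad\text{and}\qquad(\alpha,\beta)\mapsto\big(\tfrac14\alpha^2-\tfrac12\beta^2,\ \tfrac12\alpha\beta\big),
\]
respectively. Both iterations commute with $\beta\mapsto-\beta$. So the diagonal is invariant, and (a) follows.

(b) Put $t:=(\alpha^2+\beta^2)/|\alpha|$. By the symmetry, when $t$ is small, one classical step gives
\[
\alpha_+=\tfrac34\alpha^2(1+O(t)),\qquad\beta_+=\tfrac32\alpha\beta(1+O(t)),\qquad t_+=O(t^2).
\]
For small $t_0$, the set $\{t<t_0\}$ is therefore invariant, and it is the union of two touching discs. If $\beta\ne0$, each step multiplies $\alpha/\beta$ by $\frac12+O(t)$. Hence $\lambda_k=O(|\alpha_k/\beta_k|)\to0$.

(c) With $z:=\alpha+i\sqrt2\beta$, the quadratic part is $z\mapsto z^2/4$, which satisfies ($R_1$). Suppose that $\lambda$ exists, and define $\omega$ as in the proof of Theorem \ref{thm:criterion}(a). Since $Q(\omega)=\omega$ is compact and avoids $0$, its points have the form $z=4e^{i\varphi}$. They also have equal Euclidean norms, and $\|h\|^2=2(3+\cos2\varphi)$. So $\cos2\varphi=\cos4\varphi$ on $\omega$, and $\omega$ is the fixed point $\varphi=0$ or the cycle $\varphi=\pm2\pi/3$. Both are repelling. The proof of Theorem \ref{thm:criterion}(b), applied to the second iterate of the polar map, shows that such initial guesses form a null set.
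\end{proof}

\subsection{A system with exponentials}

Let $f(x)=(e^{x_1}+e^{x_2}-3,\ e^{2x_1}+e^{2x_2}-6)$, and take the solution with $e^{x_1^*}=(3+\sqrt3)/2$. For the classical method,
\[
4Q(h)=\big((3+\sqrt3)h_1^2+(3\sqrt3-5)h_2^2,\ \ -(5+3\sqrt3)h_1^2+(3-\sqrt3)h_2^2\big).
\]
The induced map of the slope $t=h_2/h_1$ has derivative $16t/(3+\sqrt3+(3\sqrt3-5)t^2)^2$. It has a fixed point between $-1.458$ and $-1.457$, where the derivative is about $-0.88$. So $Q$ has an attracting fixed point, and the corresponding half of Theorem \ref{thm:criterion}(b) needs no regularity beyond ($R_1$). Hence $\lambda$ exists for an open set of initial guesses, with $\lambda\approx0.728$. The approach is alternating and slow, which accounts for the fluctuation reported in \cite{BCK}. It would be hard to see numerically, because the number of correct digits doubles at each step.

\section{Conclusion and Discussion}\label{sec:concl}

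In several variables, the existence of the asymptotic error constant is a special property of the system. Generically, it requires the directions of the errors to settle on an attracting eigenvector. For Gaussian second derivatives, the chance that there is one is determined on the exponential scale by the singular values of the Jacobian. It stays away from zero exactly when the inverse Jacobian has bounded stable rank. A strongly curved generalizing function restores the limit but makes it large, so existence is not itself a sign of speed. The bounds in \cite[Section 4]{BCK} remain valid for the lower and upper limits of $\lambda_k$, and are best read in that way.

Some questions remain. Our theorems concern a set of initial guesses of positive measure, and do not estimate its size. We have not shown that the probability in Corollary \ref{cor}(c) converges. Gradient systems $f=\nabla\varphi$ are covered by Theorem \ref{thm:criterion} whenever their quadratic part is regular, but their Hessians are not independent, and the corresponding probability is still to be found.

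\end{document}
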